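# STRONG STATIONARITY ONE PAIR AT A TIME: SHARP GUARANTEES FOR SMOOTHING METHODS UNDER MPCC-LICQ

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much strong stationarity a smoothing method guarantees for a mathematical program with complementarity constraints (MPCC) without upper level strict complementarity or asymptotic weak nondegeneracy. Consider second-order points of the sigmoid or square-root smoothing that converge to a point satisfying MPCC-LICQ, and let the data be analytic, or C² and subanalytic. If the limit has biactive pairs, at least one of them has nonnegative multipliers. For the sigmoid, this property and M-stationarity describe exactly the multipliers that occur, which corrects a theorem of He, Shen and Zhang. With unequal smoothing parameters, the protected pair can be prescribed. Rotating it through all $l$ pairs gives S-stationary limits, provided that the distance between consecutive iterates tends to zero. We prove matching lower bounds with convex quadratic objectives. No differentiable approximation of the plus function, applied pair by pair, protects two pairs. For convex approximations with positive slope at zero, even a common limit of local minimizers of $l-1$ different smoothings need not be S-stationary.

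**Key words:** *mathematical programs with complementarity constraints, smoothing method, S-stationary point, curve selection lemma, lower bound*

**Mathematics Subject Classification:** *90C30, 90C33, 32B20*

## 1 Introduction

The subject of this paper is the mathematical program with complementarity constraints

$$\begin{aligned}&\min f(x)\\ &\text{s.t. } g(x)\le 0,\ h(x)=0,\\ &\qquad G(x)\ge 0,\ H(x)\ge 0,\ G(x)^TH(x)=0,\end{aligned}\tag{1.1}$$

with $C^2$ data $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^q$ and $G,H:\mathbb R^n\to\mathbb R^l$.

The $i$-th complementarity condition is equivalent to $G_i=[G_i-H_i]_+$, where $[t]_+=\max\{t,0\}$. A smoothing method replaces $[t]_+$ by increasingly accurate smooth approximations and solves the resulting nonlinear programs. Under MPCC-LICQ, the points of (1.1) without first-order descent directions, called B-stationary, are exactly the S-stationary points [13]. One therefore wants to know when the limits of the method are S-stationary.

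Facchinei, Jiang and Qi [5] use the square-root function

$$p(t,\alpha)=\tfrac12\left(t+\sqrt{t^2+4\alpha^2}\right).\tag{1.2}$$

Fukushima and Pang [6] use a perturbed Fischer–Burmeister function with the same zero sets. They prove B-stationarity under MPCC-LICQ, a second-order necessary condition and asymptotic weak nondegeneracy. The last assumption keeps the normal of the smoothed curve away from both axes at every biactive pair.

For his regularization, Scholtes [14] proves M-stationarity without that assumption, and B-stationarity under upper level strict complementarity. Conditions of these two kinds also appear in [11, 16]. More recently, Lämmel and Shikhman [10] trace stationary points with nonzero biactive multipliers, and Wang and Biegler [15] study C- and M-stationary limits under weak constraint qualifications. Methods that explicitly switch between branches, such as [1], are a different route to B-stationarity and are not considered here.

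He, Shen and Zhang [8] use the integral of the sigmoid function, due to Chen and Mangasarian [2]:

$$p(t,\alpha)=\alpha\ln\left(1+e^{t/\alpha}\right).\tag{1.3}$$

Their Theorem 3.3 states that, with this function, MPCC-LICQ and the weak second-order necessary condition alone give S-stationarity. The proof uses their Lemma 2.8(3). For given iterates, that lemma supplies *some* parameter sequence along which nondegeneracy holds, but it is applied to the parameter sequence that generated the iterates.

We show that the statement is false, determine what remains of it, and decide whether another approximation of $[t]_+$ could do better. The first two results below concern limits of second-order points for (1.2) and (1.3). They assume MPCC-LICQ and $C^2$ subanalytic data.

1. With one common parameter, the limit is M-stationary and, if it has biactive pairs, at least one of them satisfies the S-stationarity sign condition. In particular, the conclusion of [8] holds when at most one pair is biactive. For (1.3), every multiplier vector allowed by this rule occurs (Theorems 3.3 and 4.1).
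2. If one pair is smoothed much more than the others, that pair cannot violate the sign condition. Rotating this role through the $l$ pairs gives S-stationarity whenever $\|x_{k+1}-x_k\|\to0$ (Theorem 3.5).
3. For any differentiable uniform approximations of $[t]_+$, possibly nonconvex and different for each pair, local minimizers can accumulate at a point where $l-1$ pairs violate the sign condition (Theorem 4.2). For convex approximations with positive slope at zero, the $l$ subproblems of the rotation cannot be replaced by $l-1$ (Theorem 4.3).

The main tool is Proposition 3.2, which tests the second-order condition along an analytic curve. Arguing along such curves is classical [12], and [7] applies this idea to central paths. Separate parameters for separate pairs are used, for another purpose, in [3]. To our knowledge, the three results above are new.

Section 2 fixes notation and estimates the two smoothing functions. Section 3 proves the convergence results and Section 4 the lower bounds. Section 5 tests the hypotheses on examples, and Section 6 concludes.

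## 2 Preliminaries and the Smoothing Method

Let $I_g(x)=\{j\mid g_j(x)=0\}$. For a feasible point $\bar x$ of (1.1), put

$$\begin{aligned}I_{0+}&=\{i\mid G_i(\bar x)=0<H_i(\bar x)\},\\ I_{+0}&=\{i\mid G_i(\bar x)>0=H_i(\bar x)\},\\ I_{00}&=\{i\mid G_i(\bar x)=0=H_i(\bar x)\}.\end{aligned}$$

The pairs in $I_{00}$ are called biactive. The Lagrange function is

$$L(x,\lambda,\mu,u,v)=f(x)+\lambda^Tg(x)+\mu^Th(x)-u^TG(x)-v^TH(x).$$

**Definition 2.1.** MPCC-LICQ holds at $\bar x$ if the gradients at $\bar x$ of $g_j$ $(j\in I_g(\bar x))$, all $h_j$, $G_i$ $(i\in I_{00}\cup I_{0+})$ and $H_i$ $(i\in I_{00}\cup I_{+0})$ are linearly independent.

**Definition 2.2.** The point $\bar x$ is W-stationary if $\nabla_xL(\bar x,\bar\lambda,\bar\mu,\bar u,\bar v)=0$ for multipliers with $\bar\lambda\ge0$, $\bar\lambda^Tg(\bar x)=0$, $\bar u_i=0$ on $I_{+0}$ and $\bar v_i=0$ on $I_{0+}$. It is

(1) M-stationary if, in addition, each $i\in I_{00}$ has $\bar u_i,\bar v_i>0$ or $\bar u_i\bar v_i=0$;

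(2) S-stationary if, in addition, each $i\in I_{00}$ has $\bar u_i,\bar v_i\ge0$.

Under MPCC-LICQ the multipliers of a W-stationary point are unique. We then call the indices in

$$D=\{i\in I_{00}\mid \min\{\bar u_i,\bar v_i\}<0\}$$

*defective*. Thus $\bar x$ is S-stationary exactly when $D=\emptyset$.

**Definition 2.3.** The data are *tame* at $\bar x$ if their restrictions to some closed ball centered at $\bar x$ have subanalytic graphs.

Analytic data and $C^2$ semialgebraic data are tame. We use two standard facts, from [4] and [9] respectively.

**Lemma 2.4.** (1) *The globally subanalytic sets include the semialgebraic sets and the bounded subanalytic sets. Every set defined from them by a first-order formula over the reals is globally subanalytic.*

(2) *If $\Sigma$ is subanalytic and $y$ lies in its closure, there is a curve $\gamma$, analytic near $0$, with $\gamma(0)=y$ and $\gamma(t)\in\Sigma$ for all small $t>0$.*

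In this section and the next, $p$ is either (1.2) or (1.3), and primes denote derivatives in its first argument. Both functions satisfy $|p(t,\alpha)-[t]_+|\le\alpha$. For positive parameters $\alpha_1,\dots,\alpha_l$, the smoothed problem is

$$\begin{aligned}&\min f(x)\\ &\text{s.t. } g(x)\le0,\ h(x)=0,\\ &\qquad \Phi_i(x):=G_i(x)-p(G_i(x)-H_i(x),\alpha_i)=0,\quad i=1,\dots,l.\end{aligned}\tag{2.1}$$

The method of [8] uses (1.3) with equal parameters. Since $p(t,\alpha)-p(-t,\alpha)=t$, exchanging $G_i$ and $H_i$ does not change $\Phi_i$. Write

$$\eta_i=p'(G_i-H_i,\alpha_i),\qquad \sigma_i=p''(G_i-H_i,\alpha_i),$$
$$N_i=(1-\eta_i)\nabla G_i+\eta_i\nabla H_i,\qquad M_i=\nabla G_i-\nabla H_i.$$

Then $\nabla\Phi_i=N_i$ and $\nabla^2\Phi_i=(1-\eta_i)\nabla^2G_i+\eta_i\nabla^2H_i-\sigma_iM_iM_i^T$. With multiplier $-c_i$ for $\Phi_i$, the KKT and weak second-order necessary conditions take the following form.

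**Definition 2.5.** A feasible point $x$ of (2.1), with $J=I_g(x)$, is a *second-order point* if there are $\lambda\ge0$ vanishing outside $J$, $\mu$ and $c$ such that

$$\nabla_xL(x,\lambda,\mu,u,v)=0,\qquad u_i=c_i(1-\eta_i),\quad v_i=c_i\eta_i,\tag{2.2}$$

and

$$d^T\nabla_x^2L(x,\lambda,\mu,u,v)\,d+\sum_{i=1}^l c_i\sigma_i(M_i^Td)^2\ge0\tag{2.3}$$

for every $d$ orthogonal to $\nabla g_j$ $(j\in J)$, all $\nabla h_j$ and all $N_i$.

A local minimizer of (2.1) with linearly independent active gradients is a second-order point.

For $\kappa>0$, define

$$\tau_\kappa(\alpha)=\alpha^2\ \text{ for (1.2)},\qquad \tau_\kappa(\alpha)=e^{-\kappa/\alpha}\ \text{ for (1.3)}.$$

**Lemma 2.6.** *Let $a=p(a-b,\alpha)$ with $a\le b$. Put $\eta=p'(a-b,\alpha)$, $\sigma=p''(a-b,\alpha)$ and $\omega=\eta b+\sigma(a-b)^2$. Then:*

(1) *$0<\eta\le\frac12$, $\ 0<a\le2\eta b$, $\ \eta\le3\sigma b$ and $\omega\le3\alpha$.*

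(2) *If $\alpha\to0$ and $b\to0$, then $\eta b/\tau_\kappa(\alpha)\to\infty$ for every $\kappa>0$.*

(3) *If $\alpha\to0$ and $b\to\bar b>0$, then $\omega=O(\tau_\kappa(\alpha))$ for some $\kappa>0$.*

*Proof.* For (1.2), the equation says that $a,b>0$ and $ab=\alpha^2$. Moreover $\eta=a/(a+b)$ and $\sigma=2ab/(a+b)^3$. Hence $\sigma b\ge\eta/2$ and

$$a/2\le\eta b\le\omega\le3a,\qquad a=\alpha^2/b\le\alpha.$$

All three claims follow.

For (1.3), the equation says that $e^{-a/\alpha}+e^{-b/\alpha}=1$. Hence $\eta=e^{-b/\alpha}\le\frac12$, $b\ge\alpha\ln2$ and $\sigma=\eta(1-\eta)/\alpha$. Thus $\sigma b\ge\frac12\eta\ln2\ge\eta/3$. By convexity, $a=-\alpha\ln(1-\eta)\le2\eta\alpha\ln2\le2\eta b$. The remaining claims follow from

$$\alpha e^{-s}\ln2\le\eta b\le\omega\le\alpha(s+s^2)e^{-s},\qquad s=b/\alpha.\qquad\square$$

## 3 Convergence Analysis

Up to Theorem 3.3 we work under the following assumption.

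**(A)** The point $x_k$ is a second-order point of (2.1) with parameters $\alpha^k=(\alpha^k_1,\dots,\alpha^k_l)\to0$, the sequence $x_k$ converges to $\bar x$, and MPCC-LICQ holds at $\bar x$.

The limit is automatically feasible for (1.1). We pass to a subsequence and exchange $G_i$ with $H_i$ where necessary, so that

$$a_i^k:=G_i(x_k)\le b_i^k:=H_i(x_k),\qquad I_g(x_k)=J,\qquad \eta^k\to\bar\eta,$$

with $J$ independent of $k$. Then $I_{+0}=\emptyset$. For $i\in I_{0+}$, the bound $\omega\le3\alpha$ in Lemma 2.6 gives $\eta_i^k\to0$ and $\sigma_i^k\to0$.

For $i\in I_{00}$, the vectors $N_i,M_i$ span the same space as $\nabla G_i,\nabla H_i$. By MPCC-LICQ, the family

$$\nabla g_j\ (j\in J),\qquad\nabla h_j\ (1\le j\le q),\qquad N_i\ (1\le i\le l),\qquad M_i\ (i\in I_{00})\tag{3.1}$$

is therefore linearly independent at $(x,\eta)=(\bar x,\bar\eta)$. Near this point, the inner products of a vector with the family (3.1) can be prescribed arbitrarily. The vector can be chosen with norm at most a fixed constant times the norm of the prescribed values.

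The first lemma is the standard argument of [6, 14] and does not need tameness.

**Lemma 3.1.** *Under (A), $\bar x$ is M-stationary and the multipliers $(\lambda^k,\mu^k,c^k)$ converge. With $\bar c=\lim c^k$, we have $D=\{i\in I_{00}\mid\bar c_i<0\}$, and $\bar\eta_i=0$ for $i\in D$.*

*Proof.* The multipliers converge by (2.2) and the independence of (3.1). Passing to the limit shows that $\bar x$ is W-stationary, with $\bar u_i=\bar c_i(1-\bar\eta_i)$ and $\bar v_i=\bar c_i\bar\eta_i$. This gives the formula for $D$.

Let $i\in D$. Choose bounded vectors $d_k$ with $M_i^Td_k=1$ that are orthogonal to the other members of (3.1) at $(x_k,\eta^k)$. Then (2.3) gives $c_i^k\sigma_i^k\ge-C$ for a constant $C$, so $\sigma_i^k$ is bounded. Hence $\eta_i^k\le3\sigma_i^kb_i^k\to0$ and $\bar v_i=0$. For $i\in I_{00}\setminus D$, both multipliers are nonnegative. Thus $\bar x$ is M-stationary. □

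The next result says that, for tame data, the smoothing error at the defective pairs cannot dominate the error at the other pairs. We measure these errors by

$$E=\sum_{i\in D}\eta_ib_i,\qquad R=\sum_{i\notin D}\left(\eta_ib_i+\sigma_i(a_i-b_i)^2\right),$$

and write $E_k,R_k$ for their values at $x_k$. An empty sum is zero.

**Proposition 3.2.** *Assume (A), and let the data be tame at $\bar x$. If $D\ne\emptyset$, then $\liminf_{k}R_k/E_k>0$.*

*Proof.* Suppose that $R_k/E_k\to0$ along a subsequence.

*Step 1: selection of a curve.* Let $U$ be the interior of a ball as in Definition 2.3. Let $\Sigma$ be the set of tuples $(x,\lambda,\mu,c,a,b,\eta,\beta,\varrho)$ that satisfy the following conditions, where $\sigma_i$ stands for $1/\beta_i-1$:

- $x\in U$, $a=G(x)$, $b=H(x)$ and $h(x)=0$;
- $g_j(x)=0$ for $j\in J$, and $\lambda_j=0$ for $j\notin J$;
- $\eta_i>0$, $0<a_i\le2\eta_ib_i$ and $0<\beta_i<1$ for all $i$;
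- (2.2) holds, and (2.3) holds on the subspace in Definition 2.5;
- $R=\varrho E$.

Here $\eta$ and $\beta$ are independent variables, so the smoothing function does not occur in the definition of $\Sigma$. Derivatives of the data are defined by first-order formulas. Thus $\Sigma$ is subanalytic by Lemma 2.4(1).

By Lemma 2.6, the iterates give points of $\Sigma$, with $\beta_i^k=1/(1+\sigma_i^k)$ and $\varrho_k=R_k/E_k$. A subsequence converges to a tuple with $x=\bar x$, $c=\bar c$, $\eta=\bar\eta$ and $\varrho=0$. Lemma 2.4(2) gives an analytic curve that starts at this tuple and lies in $\Sigma$ for small $t>0$.

All estimates below are along this curve as $t\downarrow0$. We have $E>0$, $E\to0$ and

$$R=o(E),\qquad a_i+\eta_ib_i=O(E)\quad(1\le i\le l).\tag{3.2}$$

Let $\theta=t\,\frac{d}{dt}$. Every function $y$ analytic at $0$ satisfies

$$\theta y\to0,\qquad \theta y=O(|y|).\tag{3.3}$$

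If also $y(0)=0$ and $y\not\equiv0$, then $\theta y/y$ tends to the order of the zero, which is at least $1$. These facts apply to the components of $x,a,b,a-b,u$ and $v$.

*Step 2: a test direction.* The vector $\theta x$ is orthogonal to $\nabla g_j$ $(j\in J)$ and to all $\nabla h_j$. By (3.2) and (3.3),

$$N_i^T\theta x=(1-\eta_i)\theta a_i+\eta_i\theta b_i=O(E).$$

Choose $e=O(E)$ such that $N_i^Te=N_i^T\theta x$ for all $i$ and $e$ is orthogonal to the other members of (3.1). Then $d=\theta x-e$ is admissible in (2.3), and $d\to0$.

*Step 3: the Hessian term.* Put $W=\nabla_x^2L$, which is bounded. Apply $\theta$ to the equation $\nabla_xL=0$ and take the inner product with $\theta x$. The terms containing $\theta\lambda$ and $\theta\mu$ vanish, so

$$(\theta x)^TW\theta x=\sum_{i=1}^l\left(\theta u_i\,\theta a_i+\theta v_i\,\theta b_i\right).$$

For every $i$, we have $\theta u_i\,\theta a_i=o(1)\,O(a_i)=o(E)$. For $i\notin D$, we have $\theta v_i\,\theta b_i=O(\eta_ib_i)=o(E)$.

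For $i\in D$, both $v_i$ and $b_i$ vanish at $t=0$ by Lemma 3.1, and $v_i<0<b_i$ for small $t>0$. Hence, for small $t$,

$$\theta v_i\,\theta b_i\le\tfrac12v_ib_i\le\tfrac14\bar c_i\eta_ib_i.$$

Finally, $d^TWd-(\theta x)^TW\theta x=-2e^TW\theta x+e^TWe=o(E)$. With $c_0=\frac14\min_{i\in D}|\bar c_i|>0$, we obtain

$$d^TWd\le-c_0E+o(E).\tag{3.4}$$

*Step 4: the curvature terms.* For $i\in D$, the term $c_i\sigma_i(M_i^Td)^2$ is nonpositive. For $i\in I_{00}\setminus D$,

$$M_i^Td=\theta(a_i-b_i)=O(|a_i-b_i|).$$

The bound $M_i^Td=O(|a_i-b_i|)$ also holds for $i\in I_{0+}$, since $d\to0$ and $|a_i-b_i|$ has a positive limit. The terms with $i\notin D$ therefore sum to $O(R)=o(E)$.

Combining this with (2.3) and (3.4) gives $0\le-c_0E+o(E)$, a contradiction. □

**Theorem 3.3.** *Assume (A), and let the data be tame at $\bar x$. Then $\bar x$ is M-stationary, and the following hold.*

(1) *If $\alpha_1^k=\dots=\alpha_l^k$ for all $k$ and $I_{00}\ne\emptyset$, then $D\ne I_{00}$. In particular, with equal parameters, $\bar x$ is S-stationary whenever $|I_{00}|\le1$.*

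(2) *If, for some index $i$ and some $\kappa>0$, we have $\alpha_j^k=O(\tau_\kappa(\alpha_i^k))$ for all $j\ne i$, then $i\notin D$.*

*Proof.* M-stationarity is Lemma 3.1.

(1) Suppose that $D=I_{00}\neq\emptyset$. Every index outside $D$ lies in $I_{0+}$, so Lemma 2.6(3) gives $R_k=O(\tau_\kappa(\alpha_1^k))$ for some $\kappa>0$. Lemma 2.6(2) gives $E_k/\tau_\kappa(\alpha_1^k)\to\infty$. This contradicts Proposition 3.2.

(2) Suppose that $i\in D$. Lemma 2.6(1) gives $R_k\le3\sum_{j\ne i}\alpha_j^k=O(\tau_\kappa(\alpha_i^k))$. Since $E_k\ge\eta_i^kb_i^k$, Lemma 2.6(2) yields the same contradiction. □

Part (2) lets us choose the protected pair, which suggests the following schedule.

**Algorithm 3.4.** Fix positive numbers $\varepsilon_k\to0$, and repeat for $k=1,2,\dots$

*Step 1.* Set $\alpha_i^k=\varepsilon_k$ for the index $i\equiv k\pmod l$. Set $\alpha_j^k=\tau_1(\varepsilon_k)$ for $j\ne i$.

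*Step 2.* Compute a second-order point $x_k$ of (2.1) with these parameters.

For (1.2), one parameter equals $\varepsilon_k$ and the others equal $\varepsilon_k^2$.

**Theorem 3.5.** *Let Algorithm 3.4 generate a sequence with $\|x_{k+1}-x_k\|\to0$. Then every accumulation point at which MPCC-LICQ holds and the data are tame is S-stationary.*

*Proof.* Let $x_{k_\nu}\to\bar x$ and fix $i$. Choose $k_\nu'\in\{k_\nu,\dots,k_\nu+l-1\}$ with $k_\nu'\equiv i\pmod l$. Then $x_{k_\nu'}\to\bar x$, and Theorem 3.3 shows that $\bar x$ is M-stationary with $i\notin D$. The multipliers at $\bar x$ are unique, so $D$ does not depend on the subsequence. As $i$ was arbitrary, $D=\emptyset$. □

**Remark 3.6.** Convergent sequences of this kind exist at every strict local minimizer $\bar x$ satisfying MPCC-LICQ. Indeed, consider the equations

$$g_j=0\ (j\in I_g(\bar x)),\quad h=0,\quad G_i=H_i=p(0,\alpha_i^k)\ (i\in I_{00}),\quad \Phi_i=0\ (i\notin I_{00}).$$

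Near $\bar x$ they converge in $C^1$ to a system with independent gradients, so they have solutions tending to $\bar x$. The minimizers of (2.1) in a small closed ball around $\bar x$ therefore tend to $\bar x$. For large $k$ their active gradients are independent, so they are second-order points.

## 4 Lower Bounds for Smooth Approximation Problems

All constructions in this section have the form

$$\min f(a,b)\quad\text{s.t. } a\ge0,\ b\ge0,\ a^Tb=0,\qquad a,b\in\mathbb R^l.\tag{4.1}$$

MPCC-LICQ holds at every feasible point. The origin is W-stationary with multipliers $(\bar u,\bar v)=\nabla f(0)$, and all its pairs are biactive. For differentiable functions $p_1,\dots,p_l$, the smoothed problem is

$$\min f(a,b)\quad\text{s.t. } a_i=p_i(a_i-b_i),\quad i=1,\dots,l.\tag{4.2}$$

Its constraint gradients are always independent. If the $p_i$ are $C^2$, its local minimizers thus satisfy the KKT and second-order necessary conditions.

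We first show that Theorem 3.3(1) is the exact multiplier rule for the method of [8].

**Theorem 4.1.** *Let $p_i=p(\cdot,\alpha)$ for all $i$, with $p$ given by (1.3). For $(\bar u,\bar v)\in\mathbb R^{2l}$, the following are equivalent.*

(1) *There is a polynomial $f$ with $\nabla f(0)=(\bar u,\bar v)$ for which local minimizers of (4.2) converge to the origin as $\alpha\downarrow0$.*

(2) *Every pair $(\bar u_i,\bar v_i)$ satisfies the M-stationarity sign condition, and at least one pair is nonnegative.*

*Proof.* Theorem 3.3 shows that (1) implies (2).

Assume (2). After renumbering and exchanging variables within pairs, we have $1\notin D$ and $\bar u_j<0=\bar v_j$ for $j\in D$. Put

$$f=\sum_{i\notin D}\left(\bar u_ia_i+\bar v_ib_i+a_i^2+b_i^2\right)+\sum_{j\in D}\left(\bar u_ja_j+a_j^2+(b_j^2-a_1-b_1)^2\right).$$

This polynomial has the required gradient and is coercive on the nonnegative orthant. Minimize it over the feasible points of (4.2) with $b_j\ge\sqrt\alpha$ for all $j\in D$.

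For small $\alpha$, these points satisfy $0<a_j\le2\alpha e^{-1/\sqrt\alpha}$ for $j\in D$. Hence $\bar u_ja_j+a_j^2=o(\alpha^2)$ uniformly. Also $a_1+b_1\ge\alpha\ln4$, because $e^{-a_1/\alpha}+e^{-b_1/\alpha}=1$.

If $b_j=\sqrt\alpha$ for some $j\in D$, the last square in the $j$-th term is at least $(\ln4-1)^2\alpha^2$. Moving $(a_j,b_j)$ along its curve to $b_j=\sqrt{a_1+b_1}$ then lowers $f$. So the added bounds are inactive at the minimizer, which is therefore a local minimizer of (4.2).

Compare it with the point given by $a_i=b_i=\alpha\ln2$ for $i\notin D$ and $b_j=\sqrt{\alpha\ln4}$ for $j\in D$. The minimum value is at most $O(\alpha)$, so all squares in $f$ tend to zero. Hence the minimizer tends to the origin. □

We now allow arbitrary smoothing functions. For $0<\varepsilon\le1$, call $(p_1,\dots,p_l)$ an *$\varepsilon$-smoothing* if each $p_i$ is differentiable and $|p_i(t)-[t]_+|\le\varepsilon$ for all $t$.

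The feasible set of (4.2) is parametrized by $z=b-a\in\mathbb R^l$ through

$$a_i=A_i(z_i):=p_i(-z_i),\qquad b_i=z_i+A_i(z_i).$$

We write $F(z)$ for the objective in this parametrization. Note that $|A_i|\le\varepsilon$ on $[0,\infty)$ and $A_i\ge-\varepsilon$ everywhere. In the rest of this section, implied constants depend only on $l$.

**Theorem 4.2.** *For each $l\ge2$ there is a list of $4l$ convex quadratic objectives, each with at least $l-1$ defective indices at the origin, with the following property. For every $\varepsilon$-smoothing, some objective in the list gives (4.2) a local minimizer of norm $O(\sqrt\varepsilon)$.*

*Consequently, for every sequence of $\varepsilon_k$-smoothings with $\varepsilon_k\to0$, one fixed objective in the list has local minimizers that converge to the origin along a subsequence.*

*Proof.* Put $\delta=1/(20l)$. The list consists of the functions

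$$f=8\zeta a_i+z_i^2+\sum_{j\ne i}\left(-\delta a_j+(z_j-2z_i)^2\right),\qquad 1\le i\le l,\quad \zeta=\pm1,\tag{4.3}$$

with $z=b-a$, and of their images under the exchange of $a$ and $b$. Every $j\ne i$ is defective at the origin.

Exchanging $a$ and $b$ replaces $p_j(t)$ by $t+p_j(-t)$. This is again an $\varepsilon$-smoothing, with derivative $1-p_j'(0)$ at zero. We may therefore assume that $p_1'(0)\ne0$.

*Choice of a scale.* Let $O_j(r)$ be the maximum of $A_j$ on $[r,2r]$ minus its minimum there. This is continuous in $r$. The inequality $\max_jO_j(r)\ge r^2$ holds for small $r>0$, because $A_1'(0)\ne0$. It fails for $r>\sqrt{2\varepsilon}$.

Let $\rho$ be the largest $r$ for which it holds. Then $O_j(r)\le r^2$ for all $j$ and all $r\ge\rho$, and $O_i(\rho)=\rho^2$ for some $i$. Summing over dyadic intervals gives

$$|A_j(s)-A_j(\rho)|\le2s^2\qquad(s\ge\rho,\ 1\le j\le l).\tag{4.4}$$

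Choose $\rho\le s_1<s_2\le2\rho$ and $\zeta=\pm1$ such that $\zeta(A_i(s_1)-A_i(s_2))=\rho^2$.

*A constrained minimizer.* Take (4.3) with this $i$ and $\zeta$. Up to a constant,

$$F(z)=8\zeta A_i(z_i)+z_i^2+\sum_{j\ne i}T_j,\qquad T_j=(z_j-2z_i)^2-\delta\left(A_j(z_j)-A_j(\rho)\right).$$

Minimize $F$ subject to $z_i\ge s_1$ and $z_j\ge\rho$ for $j\ne i$. On this set, $F$ differs by $O(\varepsilon)$ from a positive definite quadratic form. A minimizer $z$ therefore exists, and $\rho\le\sqrt{2\varepsilon}$ gives $\|z\|=O(\sqrt\varepsilon)$. It remains to show that no bound is active.

If $z_j=\rho$ for some $j\ne i$, then $T_j=(2z_i-\rho)^2\ge z_i^2$. Replacing $z_j$ by $2z_i$ gives $T_j\le8\delta z_i^2<z_i^2$ by (4.4). This contradicts minimality.

If $z_i=s_1$, then (4.4) and $z_j^2\le2(z_j-2s_1)^2+8s_1^2$ give

$$T_j\ge-16\delta s_1^2\ge-64\delta\rho^2\qquad(j\ne i).$$

Move to the point whose $i$-th coordinate is $s_2$ and whose other coordinates are $2s_2$. There $T_j\le32\delta\rho^2$, while $8\zeta A_i(z_i)+z_i^2$ has dropped by at least $5\rho^2$. The total change in $F$ is at most $(96\delta(l-1)-5)\rho^2<0$, again a contradiction.

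Thus $z$ is a local minimizer of $F$. The last assertion follows because the list is finite. □

In particular, no choice of the functions $p_i$ makes [8, Theorem 3.3] true for $l\ge2$. Nor can the hypothesis $\|x_{k+1}-x_k\|\to0$ be dropped from Theorem 3.5. To see this, use the local minimizers above along the subsequence and global minimizers, which exist because $F$ is coercive, at the other iterations.

The proof of Theorem 3.5 uses $l$ sequences of subproblems with a common limit. For convex smoothing functions with positive slope at zero, fewer do not suffice.

**Theorem 4.3.** *Let $l\ge2$ and $\delta=1/(4l)$. For $j=1,\dots,l$, define the convex quadratic function*

$$f_j=-\delta a_j+\sum_{i\ne j}\left(a_i+\tfrac12z_i^2\right)+\tfrac12\Big(z_j-2\sum_{i\ne j}z_i\Big)^2,\qquad z=b-a,$$

*for which $j$ is defective at the origin. Consider an $\varepsilon$-smoothing in which every $p_i$ is convex and $p_i'(0)>0$. For all $j$ with at most one exception, (4.2) with objective $f_j$ has a local minimizer of norm $O(\sqrt\varepsilon)$. There is no exception if $p_1=\dots=p_l$.*

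*Consequently, given $l-1$ sequences of such smoothings with errors tending to zero, there is one $f_j$ for which all of them have local minimizers converging to the origin along a common subsequence.*

*Proof.* Each $A_i$ is convex and $C^1$, with $A_i'(0)<0$. The function $s\mapsto s+A_i'(s)$ has difference quotients at least $1$, so it has a unique zero $\rho_i$, and $\rho_i>0$. Convexity gives

$$\rho_i^2=-\rho_iA_i'(\rho_i)\le A_i(0)-A_i(\rho_i)\le2\varepsilon.$$

All $j$ but at most one satisfy $\rho_j\le\rho:=\max_{i\ne j}\rho_i$. Every $j$ does if the $p_i$ coincide.

Fix such a $j$, and minimize $F$ subject to $z_j\ge\rho$. On this set the terms containing $A_1,\dots,A_l$ sum to at least $-l\varepsilon$, and the quadratic part is positive definite. A minimizer $z$ therefore exists. Comparison with $\rho$ times the $j$-th unit vector gives $\|z\|=O(\sqrt\varepsilon)$.

Suppose that $z_j=\rho$, and put $w=z_j-2\sum_{i\ne j}z_i$. Optimality in $z_j$ gives

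$$w\ge\delta A_j'(\rho)\ge\delta A_j'(\rho_j)\ge-\delta\rho.$$

For $i\ne j$, optimality in $z_i$ gives $z_i+A_i'(z_i)=2w\ge-2\delta\rho$, and hence $z_i\ge\rho_i-2\delta\rho$. Therefore

$$w\le\rho-2\rho+4(l-1)\delta\rho=-4\delta\rho,$$

a contradiction. So $z_j>\rho$, and $z$ is a local minimizer of $F$.

For the last assertion, $l-1$ smoothings exclude at most $l-1$ values of $j$ at each $k$. Some $j$ is therefore not excluded for infinitely many $k$. □

**Remark 4.4.** For $l=2$, Theorem 4.3 gives the explicit counterexample

$$f=-\tfrac18a_1+a_2+\tfrac12(b_2-a_2)^2+\tfrac12(b_1-a_1-2b_2+2a_2)^2$$

to [8, Theorem 3.3], for every sequence $\alpha_k\downarrow0$.

The objectives in Theorems 4.2 and 4.3 are strongly convex on each of the $2^l$ branches of (4.1). Hence (4.1) has finitely many local minimizers, and the origin is at a positive distance from all of them.

## 5 Examples

The following examples concern the remaining hypotheses of Section 3. Each applies to both (1.2) and (1.3), and again $z=b-a$.

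**Example 5.1 (Tameness cannot be replaced by $C^\infty$ smoothness).** In (4.1), let $l=1$ and

$$f=-a+e^{-1/z^2}\sin^2(1/z),$$

where the second term is zero at $z=0$. On $z>0$, the function $F$ converges uniformly to that term as $\alpha\to0$. The term has strict local minimizers at $1/(k\pi)$. If $\alpha_k\to0$ fast enough, $F$ thus has a local minimizer within $1/k$ of $1/(k\pi)$. These points converge to the origin, whose only pair is defective.

**Example 5.2 (The gap between the parameters).** Let $l=2$ and $\alpha_2=\alpha_1^\nu$, where $0<\nu<2$ for (1.2), and $\nu>0$ is arbitrary for (1.3). For a positive integer $N$, take

$$f=-a_1+(1-z_1)(a_2+b_2)+\frac{z_1^{N+1}}{N+1}.$$

On the second smoothed curve, $a_2+b_2$ attains its minimum $s=2p(0,\alpha_2)$ at $z_2=0$, and $s$ is a constant multiple of $\alpha_1^\nu$. Thus $F(z_1,z_2)\ge\varphi(z_1):=F(z_1,0)$ for $z_1<1$, and

$$\varphi'(t)=p'(-t,\alpha_1)-s+t^N.$$

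For $r=s^{1/N}$, we have $\varphi'(r)>0$ and $\varphi'(r/2)\le p'(-r/2,\alpha_1)-s/2$.

The derivative $p'(-r/2,\alpha_1)$ is at most $4\alpha_1^2/r^2$ for (1.2), and at most $e^{-r/(2\alpha_1)}$ for (1.3). It is $o(s)$ if we choose $N$ with $\nu(1+2/N)<2$ in the first case and $N>\nu$ in the second.

For small $\alpha_1$, there is therefore a local minimizer with $z_1\in(r/2,r)$ and $z_2=0$. It tends to the origin, where the first pair is defective. So the exponent $2$ in Theorem 3.3(2) is optimal for (1.2), and no power suffices for (1.3).

**Example 5.3 (The constraint qualification).** Consider

$$\min y\quad\text{s.t. } y\ge-2a-b,\quad y\ge-a-2b,\quad a\ge0,\ b\ge0,\ ab=0.$$

After smoothing and eliminating $y$, the objective is $\frac12|z|-\frac32(a+b)$. Here $a+b$ is a smooth even function of $z$, so $z=0$ is a strict local minimizer for every $\alpha$. The three active gradients there are independent, so it is a second-order point.

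These points converge to the origin. All multipliers at the origin have the form

$$\bar u=-2\bar\lambda_1-\bar\lambda_2,\qquad \bar v=-\bar\lambda_1-2\bar\lambda_2,\qquad \bar\lambda\ge0,\quad\bar\lambda_1+\bar\lambda_2=1.$$

Hence the origin is not M-stationary. Yet the data are linear, and MPCC-MFCQ [8, Definition 2.1] holds with the direction of the $y$-axis. MPCC-LICQ thus cannot be weakened to MPCC-MFCQ in Section 3, even for one pair.

## 6 Conclusions

For tame data under MPCC-LICQ, a convergent sequence of second-order points of the sigmoid or square-root smoothing enforces the S-stationarity sign condition at one pair. Unequal parameters select that pair. Rotating them gives S-stationarity when consecutive iterates approach each other, without upper level strict complementarity or asymptotic weak nondegeneracy. No pairwise smoothing of the plus function guarantees the sign condition at two pairs along a single sequence.

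The convergence results assume exact second-order points, and the rotating schedule has not been tested numerically. For the sigmoid it uses exponentially small parameters, so the square-root function is the more plausible choice in computation. The lower bounds do not cover approximations that couple different pairs.
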